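# Oracle complexity of the global proximal step for smooth quasiconvex functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Proximal methods for a quasiconvex function $f$ on a real Hilbert space call for a global minimizer of the nonconvex function $f+|\cdot-v|^2/(2\lambda)$. We determine, up to constant factors, how many oracle calls a deterministic method needs to compute this step with a small relative accuracy $\varepsilon$. The oracle returns a value, a gradient and a unit normal to the sublevel set. If $f$ is bounded below, $\nabla f$ is $L$-Lipschitz, $\kappa=\lambda L\ge2$ and the dimension is large or infinite, the answer is $\kappa\log(1/\varepsilon)+\min\{\sqrt\kappa/\varepsilon,\ \kappa/\sqrt\varepsilon\}$. In the same setting we obtain the exact order for every positive Hölder exponent of the gradient. The upper bounds hold in every dimension and rest on an accelerated procedure that requires no convexity of $f$.

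**Keywords** Quasiconvex minimization · Proximal algorithm · Global optimization · Oracle complexity · Acceleration

**Mathematics Subject Classification** 90C26 · 90C60 · 65K05

## 1 Introduction

This paper concerns the cost of one proximal step for a smooth quasiconvex function $f$ on a real Hilbert space $\mathcal H\neq\{0\}$, with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Given $v\in\mathcal H$ and $\lambda>0$, this step is the global optimization problem

$$\min_{x\in\mathcal H}\ F(x):=f(x)+\frac1{2\lambda}|x-v|^2. \tag{1}$$

It occurs at each iteration of the inertial and relaxed proximal algorithm studied by Maingé [14], following [2,5]:

$$v_k=x_k+\theta_k(x_k-x_{k-1}),\quad y_k\in\operatorname{argmin}\Big\{f+\frac{|\cdot-v_k|^2}{2\lambda_k}\Big\},\quad x_{k+1}=(1-w_k)v_k+w_ky_k. \tag{2}$$

The following is part of the main convergence theorem for (2).

**Theorem 1.1** ([14]) *Let $f$ be quasiconvex and of class $C^1$, with a minimizer. Suppose that $\inf\lambda_k>0$, $0<\inf w_k\le\sup w_k<2$, $\theta_k\geq0$, $\sup\theta_k<1$ and $\sum\theta_k|x_k-x_{k-1}|^2<\infty$. Then $(x_k)$ converges weakly to a critical point of $f$, which is a minimizer if $\limsup\lambda_k=\infty$.*

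The function $F$ need not be quasiconvex and can have many local minima. For this reason, [14, Remark 1.1] warns that (1) may be no easier than minimizing $f$ itself, and [14, Remark 3.2] suggests solving it only approximately. We ask how much work an approximate global solution requires.

Let $p\in(1,2]$ and assume that

$$|\nabla f(x)-\nabla f(x')|\le L|x-x'|^{p-1}\quad(x,x'\in\mathcal H),\qquad f(v)-\inf f\le\Delta .$$

The case $p=2$ is the class $C^{1,1}$. A point $x$ is an *$\varepsilon$-solution* if $F(x)\le\min F+\varepsilon\Delta$. An *oracle call* at $x$ returns $f(x)$, $\nabla f(x)$ and a unit vector $n(x)$ such that

$$\nabla f(x)=|\nabla f(x)|\,n(x),\qquad f(z)<f(x)\ \Rightarrow\ \langle n(x),z-x\rangle\le0. \tag{3}$$

After scaling, the data $L,\lambda,\Delta$ enter only through $\kappa=L\lambda^{p/2}\Delta^{p/2-1}$. Let $N(\kappa,\varepsilon)$ be the least number of calls with which a deterministic method, knowing these parameters, finds an $\varepsilon$-solution for every such $f$ and every oracle satisfying (3).

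*Remark 1.1* The vector $n(x)$ carries extra information only at critical points that are not minimizers. Such normals are customary in quasiconvex minimization [11,17], and they are needed here. A quasiconvex function can be constant outside one small ball, and in infinite dimension finitely many values and gradients cannot locate that ball.

Convergence analyses such as [5,6,14] take the solution of (1) as given, and complexity bounds for related nonconvex classes count proximal steps [1]. In [10] the parameter $\lambda$ is chosen so that $F$ is convex. For minimizing $f$ alone, the normalized gradient method has a dimension-free, non-accelerated rate [8,11,17]. Accelerated rates are classical for convex functions [15] and are known for quasar-convex functions [9], but $F$ belongs to neither class in general. One can also scan a scalar parameter, as in low-rank global optimization [12], and solve a quasiconvex problem for each of its values. To our knowledge, the complexity of (1) has not been determined for any of the smooth classes above.

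Our purpose is to determine it. Set

$$\Phi_p(\kappa,\varepsilon)=\kappa^{2/p}\int_\varepsilon^1t^{-2/p}\,dt+\big(\kappa^2\varepsilon^{p-2}\big)^{\frac1{3p-2}}\min\Big\{\frac1\varepsilon,\Big(\frac\kappa\varepsilon\Big)^{1/p}\Big\}. \tag{4}$$

For $\kappa\ge2$ and small $\varepsilon$, we prove that $N\le C\Phi_p$ in every Hilbert space (Theorem 3.1), and that $N\ge c\Phi_p$ when $\dim\mathcal H\ge C\Phi_p$ (Theorem 4.1). The constants depend only on $p$. In particular, for $p=2$ and under these conditions,

$$N(\kappa,\varepsilon)\asymp\kappa\log\frac1\varepsilon+\min\Big\{\frac{\sqrt\kappa}{\varepsilon},\frac{\kappa}{\sqrt\varepsilon}\Big\}.$$

Each part of (4) has a meaning. The integral is the cost of reaching the lowest relevant sublevel set. The minimum is the number of levels that must be inspected. Its prefactor is the cost of one level, and it equals the accelerated complexity of a *convex* problem on a ball of radius $\sqrt\varepsilon$.

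*Remark 1.2* Several ingredients come from earlier work. The serious and null steps of Lemma 3.1 are in the spirit of accelerated level methods [13], and its use of balls is related to geometric descent [3]. The treatment of a Hölder gradient as an inexact Lipschitz one is from [4]. The lower bounds use the resisting oracles and hidden bumps of [16] and locally smoothed maxima of affine functions as in [7].

## 2 Basic results and preliminaries

From now on $c,C$ denote positive constants that depend only on $p$ and may change from line to line. We write $B(z,\rho)$ for a closed ball and $P_U$ for the projection onto a closed convex set $U$. For a map $g$, we put $[g]=\sup_{x\ne x'}|g(x)-g(x')|/|x-x'|^{p-1}$.

**Definition 2.1** The class $\mathcal Q(\kappa)$ consists of the differentiable functions $f:\mathcal H\to\mathbb R$ with convex sublevel sets such that $[\nabla f]\le\kappa$ and $f(0)-\inf f\le1$.

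*Remark 2.1* Replacing $f$ by $f(v+\sqrt{\lambda\Delta}\,\cdot)/\Delta$, we may assume that $f\in\mathcal Q(\kappa)$, $v=0$ and $\lambda=\Delta=1$. A vector satisfying (3) always exists. At a noncritical point this is the first-order characterization of quasiconvexity. At a critical point one separates $x$ from the open convex set $\{f<f(x)\}$.

Let $\kappa\ge1$ and $f\in\mathcal Q(\kappa)$. Integrating the gradient gives

$$f(x+z)\le f(x)+\langle\nabla f(x),z\rangle+\kappa|z|^p. \tag{5}$$

A continuous quasiconvex function that is bounded below has a global proximal point [14, Proposition 2.1]. We fix a minimizer $y$ of $F=f+\frac12|\cdot|^2$ and set

$$r=|y|,\qquad E=F-F(y).$$

Then $\nabla f(y)=-y$, and $F(y)\le F(0)$ gives $r^2\le2$. We call a point $x$ *$t$-close* if

$$f(x)\le f(y)+t\quad\text{and}\quad|x|^2\le r^2+t .$$

**Proposition 2.1**

(i) *If $|z|\le2$, then $E(x+z)\le2E(x)+4\kappa|z|^p$.*

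(ii) *If $x$ is $t$-close, then $E(x)\le\frac32t$, $\big||x|^2-r^2\big|\le2t$ and $|x-y|^2\le10t$.*

*Proof* By (5), $E(x+z)+E(x-z)\le2E(x)+2\kappa|z|^p+|z|^2$. Since $E\ge0$ and $|z|^2\le2\kappa|z|^p$, we get (i).

The first two claims of (ii) follow from $0\le E(x)\le t+\frac12(|x|^2-r^2)$. The midpoint $w=(x+y)/2$ satisfies $f(w)\le f(y)+t$ and $|w|^2\le r^2+\frac t2-\frac14|x-y|^2$. Hence $0\le E(w)\le\frac54t-\frac18|x-y|^2$. ∎

The next proposition is the standard estimate for the normalized gradient method [11,17].

**Proposition 2.2** *Let $U$ be a closed convex set containing $y$ and $x_0$, let $\rho>0$, and put $x_{k+1}=P_U(x_k-\rho\,n(x_k))$. Then $f(x_k)\le f(y)+r\rho+\kappa\rho^p$ for some $k\le|x_0-y|^2/\rho^2$.*

*Proof* If the inequality fails at $k$, then $f<f(x_k)$ on $B(y,\rho)$ by (5). Thus (3) gives $\langle n(x_k),x_k-y\rangle\ge\rho$, and so $|x_{k+1}-y|^2\le|x_k-y|^2-\rho^2$. This cannot happen for all $k\le|x_0-y|^2/\rho^2$. ∎

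We also need two elementary facts from convex analysis.

**Proposition 2.3** *For a nonempty closed convex set $U$ and $u,q\in\mathcal H$,*
$$|P_Uu-q|^2\le|u-q|^2+\operatorname{dist}(q,U)^2.$$

*Proof* Let $s=|u-P_Uu|$ and $d=\operatorname{dist}(q,U)$. Since $\langle u-P_Uu,P_Uu-P_Uq\rangle\ge0$, we have $\langle u-P_Uu,P_Uu-q\rangle\ge-sd$. Therefore $|u-q|^2-|P_Uu-q|^2\ge s^2-2sd\ge-d^2$. ∎

**Proposition 2.4** *Let $\psi$ be convex and $Y$-Lipschitz, let $\mu>0$, and put $\hat\psi(x)=\min_z\{\psi(z)+|z-x|^2/(2\mu)\}$. Then $\hat\psi$ is convex and $Y$-Lipschitz, its gradient is $\mu^{-1}$-Lipschitz, and $\inf\psi\le\hat\psi\le\psi$. Moreover, $\hat\psi(x)$ and $\nabla\hat\psi(x)$ depend only on the restriction of $\psi$ to $B(x,\mu Y)$.*

*Proof* The first statements are standard properties of the Moreau envelope. The minimizer $z$ satisfies $\nabla\hat\psi(x)=(x-z)/\mu\in\partial\psi(z)$, so it lies in $B(x,\mu Y)$. This gives the last statement. ∎

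## 3 Complexity analysis: the upper bound

In this section $\kappa\ge1$ and $f\in\mathcal Q(\kappa)$. For $t\in(0,1]$ put

$$\delta(t)=(t/\kappa)^{1/p},\qquad M(t)=(\kappa^2t^{p-2})^{\frac1{3p-2}},\qquad J(t)=\min\{1/t,\,1/\delta(t)\}.$$

Then $\delta(t)^2\le t$, $M(t)\ge1$ and $J(t)\ge1$. The ratio $\delta(t)/t$ increases as $t$ decreases, and

$$\Phi_p(\kappa,\varepsilon)=\int_\varepsilon^1\frac{dt}{\delta(t)^2}+M(\varepsilon)J(\varepsilon).$$

A point is *known* once the oracle has been called there. Four lemmas precede the first main theorem.

The basic procedure moves a point toward the origin while almost remaining in a sublevel set. Its input is a point $x$, a level $\alpha\ge f(x)$ and numbers $D,\theta>0$.

**Procedure Pull$(x,\alpha,D,\theta)$:**

- Step 0. Set $R=|x|$. If $R^2<6D$, report failure. Otherwise set
$$m=1+\Big\lceil(9\kappa D^{p/2}/\theta)^{\frac2{3p-2}}\Big\rceil,\quad\tau=\frac1m,\quad b=\frac DR,\quad\Lambda=\max\{\sqrt{\tau D},\tau R\},\quad\rho=\frac{\tau\Lambda}{1-\tau},$$
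$$Q=2\kappa(\tau^3D)^{\frac p2-1},\qquad\omega=\tfrac12Q\tau^3D,\qquad U=B(0,R-2b-\Lambda).$$
Initialize $w=x$, $\beta=\alpha$ and $u=P_Ux$.
- Step 1. Set $s=\min\{\rho,|\nabla f(w)|/Q\}$ and $d=\rho-s$. If $|w|-d\le R-b$, return $x'=P_{B(0,R-b)}w$. Otherwise set $z=w-s\,n(w)$ and increase $\beta$ by $Q\rho d+\omega$.
- Step 2. Call the oracle at $w'=(1-\tau)z+\tau u$.
  - If $f(w')\le\beta$ (*serious step*), set $w=w'$ and go to Step 1.
  - Otherwise (*null step*), replace $u$ by $P_U(u-\Lambda n(w'))$. Report failure if this is null step number $6m+1$; if not, repeat Step 2.

The oracle is also called at the input and at the returned point. Since $b\le R/6$ and $\Lambda\le R/2$, the ball $U$ is nonempty. Considering the cases $\tau R\ge b$ and $\tau R<b$ gives

$$\Lambda\min\{\Lambda,b\}=\tau D. \tag{6}$$

**Lemma 3.1** *Pull makes at most $7m+3$ oracle calls, and the following statements hold.*

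(i1) *A returned point satisfies $|x'|^2\le|x|^2-D$ and $f(x')\le\alpha+\theta$.*

(i2) *Pull does not fail if some $q$ satisfies $f(q)\le\alpha$ and $|q|^2\le|x|^2-6D$.*

*Proof* With $\zeta^2=\tau^3D$ we have $|\xi|^p\le\zeta^{p-2}|\xi|^2+\zeta^p$ for all $\xi$. Hence (5) gives

$$f(w+\xi)\le f(w)+\langle g,\xi\rangle+\tfrac Q2|\xi|^2+\omega,\qquad g=\nabla f(w). \tag{7}$$

Whenever Step 1 is entered, $f(w)\le\beta$. If $w+\xi\in B(z,\rho)$, then $|\xi+g/Q|\le|g|/Q+d$. Completing the square in (7) yields

$$f(w+\xi)\le f(w)+|g|d+\tfrac Q2d^2+\omega\le f(w)+Q\rho d+\omega,$$

because $|g|=Qs$ when $d>0$. Therefore, throughout Step 2,

$$f\le\beta\quad\text{on }B(z,\rho). \tag{8}$$

Let $w_0=x,w_1,\dots$ be the successive values of $w$, let $d_k$ be the corresponding values of $d$, and put $h_k=|w_k|-(R-2b)$. Thus $h_0=2b$, and Step 1 returns exactly when $h_k-d_k\le b$. From $|z|\le|w|+\rho-d$, $u\in U$ and $(1-\tau)\rho=\tau\Lambda$, we obtain

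$$h_{k+1}\le(1-\tau)(h_k-d_k). \tag{9}$$

As $(1-\tau)^m\le\frac12$, we have $h_m\le b$ if $w_m$ is reached. So there are at most $m$ serious steps, and the bound on the number of calls follows.

We prove (i1). First, $|x'|^2\le(R-b)^2\le R^2-D$. Let $k$ be the final index, and put

$$l=|x'-w_k|=\max\{h_k-b,0\}\le d_k,\qquad S=d_0+\dots+d_{k-1}+l.$$

By (9), $h_i\le2b-(d_0+\dots+d_{i-1})$ for $i\le k$. If $l>0$, this inequality with $i=k$ gives $S\le b$. If $l=0$, then $k\ge1$, and $S\le b$ follows from $h_{k-1}-d_{k-1}>b$. Since $l=0$ when $k=m$, we also have $S\le m\rho\le2\Lambda$.

If $l>0$, then $k<m$ and $d_k>0$, so (7) gives $f(x')\le f(w_k)+Q\rho l+\omega$. In all cases, using $\rho\le2\tau\Lambda$ and (6),

$$f(x')-\alpha\le Q\rho S+m\omega\le4Q\tau^2D+\tfrac12Q\tau^2D=9\kappa D^{p/2}\tau^{\frac{3p-2}2}\le\theta .$$

We prove (i2). Let $q_0$ be the point of least norm in $\{f\le\alpha\}$. Choose $q$ anew on the segment $[q_0,x]$, with $|q|^2=R^2-6D$. Then $f(q)\le\alpha$ and $\langle q,x-q\rangle\ge0$, so that $|x-q|^2\le6D$. Also $|q|\le R-3b$, whence $\operatorname{dist}(q,U)\le\max\{\Lambda-b,0\}$.

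At a null step write $n=n(w')$. By (3) and (8), $\langle n,w'-z\rangle\ge\rho$ and $\langle n,w'-q\rangle\ge0$. Since $u-w'=\frac{1-\tau}\tau(w'-z)$, we get $\langle n,u-q\rangle\ge\Lambda$. Therefore

$$|u-\Lambda n-q|^2\le|u-q|^2-\Lambda^2 .$$

By Proposition 2.3 and (6), the null step lowers $|u-q|^2$ by at least $\Lambda^2-\operatorname{dist}(q,U)^2\ge\tau D$. The quantity $|u-q|^2-\operatorname{dist}(q,U)^2$ is nonnegative, and by Proposition 2.3 it is initially at most $6D$. Hence there are at most $6m$ null steps. ∎

The next procedure starts from a low point $a$ and passes through all relevant levels, moving inward. Set

$$K=1+\frac{13}{1-2^{1-p}}.$$

**Procedure Sweep$(a,t)$:** Initialize $x=a$, $\alpha=f(a)$ and $D=t$. While $\alpha\le F(a)+Kt$, run Pull$(x,\alpha,D,\theta)$ with $\theta=t(t/D)^{p-1}$, and proceed as follows.

- If it succeeds, set $x=x'$, increase $\alpha$ by $\theta$ and double $D$.
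- If it fails and $D>t$, halve $D$.
- If it fails and $D=t$, increase $\alpha$ by $t$.

**Lemma 3.2** *For $t\in(0,1]$, Sweep makes at most $CM(t)(1+|a|^2/t)$ calls. If $f(a)\le f(y)+t$, it produces a known $Kt$-close point.*

*Proof* The inequality $f(x)\le\alpha$ is preserved. By the choice of $\theta$, a run of Pull with parameter $D$ costs at most $CM(t)D/t$ calls.

By (i1), the values of $D$ at the successes sum to at most $|a|^2$. Each failure with $D>t$ can be matched with a distinct earlier success at $D/2$, so these values sum to at most $2|a|^2$. There are at most $|a|^2/(2t)+K+1$ failures with $D=t$. This proves termination and the bound on the cost.

Assume that $f(a)\le f(y)+t$. At termination $\alpha>F(a)\ge f(y)$, and each increment of $\alpha$ is at most $t$. So there is a first moment at which $\alpha\ge f(y)$, and at that moment $\alpha\le f(y)+t$. Consider the period that starts then and lasts while $|x|^2\ge r^2+6t$. By (i2) with $q=y$, a failure during this period implies $|x|^2<r^2+6D$. In particular, there is no failure with $D=t$.

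Fix $D=2^it$. Between two successes at $D$ there is a failure at $2D$. Thus, before the second success at $D$ within the period, we have $|x|^2<r^2+12D$. Each success at $D$ lowers $|x|^2$ by at least $D$, so the period contains at most $13$ of them. At its end, therefore,

$$\alpha\le f(y)+t+13t\sum_{i\ge0}2^{-i(p-1)}=f(y)+Kt\le F(a)+Kt .$$

The stopping test is not met, so the period ends because $|x|^2<r^2+6t$. The current point is then $Kt$-close. ∎

The method works at the accuracies $t=1,\frac12,\frac14,\dots$. We say that $t$ is *coarse* if $r\delta(t)\le1000t$, and *fine* otherwise. The method does not know $r$, so it has a stage for each case.

**Coarse stage at $t$:** Let $U_t$ be the ball centered at $0$ with squared radius $t+\min\{2,(1000t/\delta(t))^2\}$. The origin is assumed known.

- Let $a_0$ minimize $f$ among the known points of $U_t$.
- Let $a_1$ have least norm among the known points with $f\le f(a_0)+t$.
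- Starting from $a_1$, make $\lfloor20t/\rho^2\rfloor+1$ steps of the iteration of Proposition 2.2 in $U_t$, with $\rho=\delta(t)/(2002K)$.
- Let $a$ minimize $f$ among the points of $U_t$ now known, and run Sweep$(a,t/(2K))$.

**Lemma 3.3** *The coarse stage makes at most $C\big(t/\delta(t)^2+M(t)J(t)\big)$ calls. If $t$ is coarse and a $t$-close point is known, it produces a known $(t/2)$-close point.*

*Proof* We have $|a|^2/t\le1+C\min\{1/t,\,t/\delta(t)^2\}$. This minimum is at most the geometric mean $1/\delta(t)$ of its two terms, hence at most $J(t)$. The cost bound now follows from Lemma 3.2.

Let $t$ be coarse and let $x$ be known and $t$-close. Then $x,y\in U_t$, so $f(a_0)\le f(y)+t$. By Lemma 3.2 it suffices to prove that $f(a)\le f(y)+t/(2K)$. This is clear if $f(a_0)\le f(y)$.

Otherwise $f(x)\le f(a_0)+t$, so $|a_1|\le|x|$ and $a_1$ is $2t$-close. Proposition 2.1(ii) gives $|a_1-y|^2\le20t$. Since

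$$r\rho+\kappa\rho^p\le\frac{1000t+t}{2002K}=\frac t{2K},$$

Proposition 2.2 gives the claim. ∎

For fine $t$ we keep track of a different property. We call $x$ *$t$-sharp* if

$$E(x)\le2t\quad\text{and}\quad\big||x|-r\big|\le\delta(t).$$

If $t$ is fine, every $t$-close point is $t$-sharp, because Proposition 2.1(ii) gives $\big||x|-r\big|\le2t/r\le\delta(t)$.

**Fine stage at $t$:** For each positive multiple $s\le2$ of $\delta(t)/10$, do the following.

- Among the known nonzero points with $\big||x|-s\big|\le2\delta(t)$, choose one with least $F$, and put $x_0=sx/|x|$. Skip $s$ if there is no such point.
- Compute $x_{k+1}=\mathrm{Pull}(x_k,f(x_k),t/6,t/24)$ until a failure occurs or $481$ runs have been made.

**Lemma 3.4** *The fine stage makes at most $CM(t)/\delta(t)$ calls. If $t$ is fine and a $t$-sharp point is known, it produces a known $(t/2)$-sharp point.*

*Proof* Write $\delta=\delta(t)$. There are at most $20/\delta$ radii, and each costs at most $CM(t)$ calls.

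Let $t$ be fine. Then $\delta\le t/\delta<r/1000$ and $t<10^{-6}r^2$. Consider a radius $s\in[r,r+\delta/10]$ of the grid. The known $t$-sharp point is eligible for this radius, so the chosen point has $E\le2t$. By Proposition 2.1(i),

$$E(x_0)\le4t+4\kappa(2\delta)^p\le20t .$$

By (i1), each success satisfies

$$E(x_k)-E(x_{k+1})\ge\tfrac14\big(|x_k|^2-|x_{k+1}|^2\big)\ge t/24 .$$

Hence there are at most $480$ successes, and a failure occurs at a point $x$ with $s^2-80t\le|x|^2\le s^2$.

Let $q$ be the positive multiple of $y$ with $|q|^2=|x|^2-t$. Since $s-|q|\le81t/r\le\delta/10$, both $|x|$ and $|q|$ are within $\delta/10$ of $r$. Proposition 2.1(i), applied at $y$, gives $E(q)\le4\kappa(\delta/10)^p\le\frac25t$. As Pull failed, (i2) implies that $f(q)>f(x)$. Therefore

$$E(x)<E(q)+\tfrac12t<t .$$

Finally $\delta/10\le\delta(t/2)$, so $x$ is $(t/2)$-sharp. ∎

We can now state the first main result.

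**Theorem 3.1** *Let $p\in(1,2]$, $\kappa\ge1$ and $0<\varepsilon\le\frac12$. In every real Hilbert space,*
$$N(\kappa,\varepsilon)\le C\,\Phi_p(\kappa,\varepsilon).$$

*Proof* Call the oracle at $0$. For $t=1,\frac12,\dots$, as long as $t>\varepsilon/2$, run the coarse stage, followed by the fine stage if $\delta(t)\ge t$. Return the known point with least $F$.

We claim that, when $t$ is reached, a $t$-close point is known if $t$ is coarse, and a $t$-sharp point is known if $t$ is fine. This holds for $t=1$, since $0$ is $1$-close. If $t$ is coarse, Lemma 3.3 gives a $(t/2)$-close point, which proves the claim for $t/2$ in both cases. If $t$ is fine, then $\delta(t)\ge t$ and $t/2$ is fine, so Lemma 3.4 applies. At the first $t\le\varepsilon/2$, some known point therefore has $E\le2t\le\varepsilon$.

The fine stage is run only when $J(t)=1/\delta(t)$. So the total number of calls is at most

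$$C\sum_{t=2^{-i}>\varepsilon/2}\Big(\frac t{\delta(t)^2}+M(t)J(t)\Big).$$

The first terms sum to at most $C\int_\varepsilon^1\delta(t)^{-2}dt$. The second terms grow by a factor of at least $2^{1/p}$ when $t$ is halved, so they sum to at most $CM(\varepsilon)J(\varepsilon)$. ∎

## 4 Complexity analysis: the lower bound

We count the output of a method as one more query. To prove $N(\kappa,\varepsilon)\ge N$, it then suffices to answer any $N$ successive queries consistently with some $f\in\mathcal Q(\kappa)$ for which none of them is an $\varepsilon$-solution.

We shall use the elementary estimate

$$|g|\le A\ \text{ and }\ g\text{ is }AZ\text{-Lipschitz}\quad\Rightarrow\quad[g]\le2AZ^{p-1}. \tag{10}$$

Fix a unit vector $e$. Fix also an even $C^\infty$ function $\chi$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[0,\frac12]$ and vanishes on $[1,\infty)$. Put

$$\varphi(s)=\int_0^s\max\{0,\min\{u,2-u\}\}\,du .$$

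This function is nondecreasing, with $0\le\varphi\le1$, $0\le\varphi'\le1$ and $[\varphi']\le1$. Moreover $\varphi(s)\le s^2/2$, with equality on $[0,1]$.

Given $w>0$, let $\nu=\lfloor1/(4w)\rfloor$. Choose disjoint intervals $I_j=(s_j-w,s_j+w)\subset[\frac12,1]$ for $1\le j\le\nu$, and put $\chi_j(s)=\chi((s-s_j)/w)$.

The first lemma counts the levels that have to be inspected.

**Lemma 4.1** *In every dimension, for $\kappa>1$ and $\varepsilon>0$,*
$$N(\kappa,\varepsilon)\ge c\min\Big\{\frac1\varepsilon,\Big(\frac{\kappa-1}\varepsilon\Big)^{1/p}\Big\}-2 .$$

*Proof* Take $w=C\big(\varepsilon+(\varepsilon/(\kappa-1))^{1/p}\big)$ with $C$ large. Then $|2\varepsilon\chi_j'|\le\frac12$, and $[2\varepsilon\chi_j']\le\kappa-1$ by (10). Since $\varphi'\ge\frac12$ on $I_j$, the function $\varphi+2\varepsilon\chi_j$ is nondecreasing. Hence $f_j(x)=-(\varphi+2\varepsilon\chi_j)(\langle e,x\rangle)$ belongs to $\mathcal Q(\kappa)$, and $n=-e$ satisfies (3).

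Answer $\nu-1$ queries according to $-\varphi(\langle e,\cdot\rangle)$, with $n=-e$. Some $I_j$ contains the $e$-coordinate of no query, so the answers are consistent with $f_j$. For this function $F\ge0$ at every query, whereas $F(s_je)=-2\varepsilon$. ∎

The second lemma accounts for the integral in (4), by means of nested wells.

**Lemma 4.2** *There is a constant $C_0$ with the following property. Let $\kappa\ge1$, $t_k=4^{-k}$ and $w_k=C_0\delta(t_k)$. Suppose that $t_k>4\varepsilon$ and $w_k\le t_k/16$ for $1\le k\le\ell$. Put $m_k=\lfloor t_k/w_k^2\rfloor$ and $N=m_1+\dots+m_\ell$. If $\dim\mathcal H\ge N$, then $N(\kappa,\varepsilon)\ge N$.*

*Proof* Split an orthonormal family $e_1,\dots,e_N$ into consecutive blocks of sizes $m_1,\dots,m_\ell$. Let $P_k$ be the orthogonal projector onto the span of the first $k$ blocks. Given signs $\gamma_i\in\{-1,1\}$, put $z_0=0$ and

$$z_k=z_{k-1}+w_k\sum_{i\in\text{block }k}\gamma_ie_i,\qquad d_k(x)=|P_kx-z_k|,\qquad f=-\sum_{k=1}^\ell t_k\,\chi(d_k/w_k).$$

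We have $d_k\le d_{k+1}$ and $w_{k+1}\le w_k/2$. Thus, wherever $\chi(d_k/w_k)>0$, all earlier cutoffs equal $1$. Consequently each nonempty proper sublevel set of $f$ has the form $\{d_k\le\text{const}\}$, and is convex. Also, at most one term has a nonzero gradient at any point. So (10) gives $[\nabla f]\le C\max_kt_k/w_k^p\le\kappa$ for large $C_0$. Since $-\frac13\le f\le0$, we have $f\in\mathcal Q(\kappa)$.

Let $x$ be query number $i$, with $i$ in block $k$. Choose $\gamma_i$ so that $\gamma_i\langle e_i,x\rangle\le0$. Whatever the later signs are, $d_l(x)\ge w_k\ge w_l$ for all $l\ge k$. Hence $f(x)$ and $\nabla f(x)$ depend only on signs already chosen. A repeated query receives its earlier answer. For a new query, the normal is chosen as follows.

- If $d_l(x)>w_l/2$ for some $l<k$, take the first such $l$ and return $n=\nabla d_l(x)$. Here $\nabla f(x)$ is a nonnegative multiple of $n$, and $f(z)<f(x)$ implies $d_l(z)<d_l(x)$. So (3) holds.
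- Otherwise return $n=-\gamma_ie_i$. Here $\nabla f(x)=0$, and $f(z)<f(x)$ implies $d_k(z)<w_k$, hence $\gamma_i\langle e_i,z\rangle>0$. Again (3) holds.

For any query $x$, let $k$ now be the first index with $d_k(x)\ge w_k$. Then

$$f(x)\ge-\sum_{l<k}t_l,\qquad|x|^2\ge|z_{k-1}|^2-8w_k .$$

The second inequality is trivial for $k=1$. For $k>1$ it follows from $d_{k-1}(x)<w_{k-1}\le4w_k$ and $|z_{k-1}|\le1$. On the other hand, $f(z_k)\le-\sum_{l\le k}t_l$ and $|z_k|^2\le|z_{k-1}|^2+t_k$. Therefore

$$F(x)-F(z_k)\ge\tfrac12t_k-4w_k\ge\tfrac14t_k>\varepsilon .\qquad∎$$

The third lemma places a separate convex problem at each level, so that the costs multiply.

**Lemma 4.3** *There are constants $c_0,\varepsilon_0>0$, depending only on $p$, with the following property. If $\kappa\ge2$, $\varepsilon\le\varepsilon_0$, $c_0M(\varepsilon)\ge1$ and $\dim\mathcal H\ge CM(\varepsilon)J(\varepsilon)$, then*
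$$N(\kappa,\varepsilon)\ge cM(\varepsilon)J(\varepsilon).$$

*Proof* We first choose $c_0$ small, and then $\varepsilon_0$ small. Set

$$\eta=8\varepsilon,\qquad w=\frac{\varepsilon+\delta(\varepsilon)}{c_0},\qquad m=\lfloor c_0M(\varepsilon)\rfloor,\qquad Y=6\sqrt{m/\eta}.$$

We may assume that $\eta\le w\le\frac18$. Then $\nu m$ is comparable to $M(\varepsilon)J(\varepsilon)$, and

$$\eta/w\le8c_0,\qquad\eta w^{-p}+\eta m^{p-1}Y^p\le C\sqrt{c_0}\,\kappa . \tag{11}$$

In (11) and in the smoothness estimates below, $C$ does not depend on $c_0$.

*Construction.* Let $e_{j,i}$, for $1\le j\le\nu$ and $1\le i\le m$, be orthonormal vectors orthogonal to $e$. Let $\beta_j\in\{0,-2\}$. Define

$$g(x)=\max_{j,i}\big(-3-Y\langle e_{j,i},x\rangle\big),\qquad\psi_0=\max\{0,g\},$$

$$\psi_j(x)=\max\Big\{\beta_j,\ g(x),\ \max_i\Big(2-\frac im-Y\langle e_{j,i},x\rangle\Big)\Big\}.$$

These functions are convex and $Y$-Lipschitz, and $|\psi_j-\psi_0|\le5$. Let $\hat\psi_j$ be their envelopes from Proposition 2.4, with $\mu=1/(2mY^2)$. Then $|\hat\psi_j-\hat\psi_0|\le5$ as well. Put

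$$\Psi(s,x)=\eta\Big(1-\sum_j\chi_j(s)\Big)\hat\psi_0(x)+\eta\sum_j\chi_j(s)\hat\psi_j(x).$$

This function is convex in $x$, and $|\partial_s\Psi|\le C\eta/w\le\frac12$. Hence the equation

$$\sigma(x)+\Psi(\sigma(x),x)=\langle e,x\rangle \tag{12}$$

defines a function $\sigma$ of class $C^1$. Its superlevel sets

$$\{\sigma\ge s\}=\{x:\ s+\Psi(s,x)\le\langle e,x\rangle\}$$

are convex. Thus $f=-\varphi\circ\sigma$ is quasiconvex, with values in $[-1,0]$.

Write $a(x)=\partial_s\Psi(\sigma(x),x)$ and $b(x)=\nabla_x\Psi(\sigma(x),x)$. Then $\nabla\sigma=(e-b)/(1+a)$, which is nonzero because $b\perp e$. We use the normal $n=-\nabla\sigma/|\nabla\sigma|$, which satisfies (3).

*Smoothness.* The function $\partial_s\Psi$ is Lipschitz with constant $C\eta/w^2$ in $s$ and $C\eta Y/w$ in $x$. The map $\nabla_x\Psi$ is bounded by $\eta Y$, and it is Lipschitz with constant $C\eta Y/w$ in $s$ and $2\eta mY^2$ in $x$.

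Put $Z=w^{-1}+Y$. Since $|\nabla\sigma|\le2(1+\eta Y)\le2wZ$, the maps $a$ and $b$ are Lipschitz with constants $C(\eta/w)Z$ and $C\eta Y(Z+mY)$. By (10) and (11),

$$[\nabla\sigma]\le2[b]+4(1+\eta Y)[a]\le C\eta\big(Z^p+m^{p-1}Y^p\big)\le C\sqrt{c_0}\,\kappa .$$

Furthermore $(\eta Y)^p\le\eta m^{p-1}Y^p\le C\sqrt{c_0}\,\kappa$. From $\nabla f=-\varphi'(\sigma)\nabla\sigma$ and $1\le\kappa/2$, we obtain

$$[\nabla f]\le\sup|\nabla\sigma|^p+[\nabla\sigma]\le\kappa\left\{\left(\frac{2^{-1/p}+(C\sqrt{c_0})^{1/p}}{1-Cc_0}\right)^p+C\sqrt{c_0}\right\}.$$

The expression in braces tends to $\frac12$ as $c_0\to0$. So $f\in\mathcal Q(\kappa)$ for small $c_0$.

*Answers to the queries.* The vectors $e_{j,i}$ are selected during the run. Each is taken orthogonal to $e$, to the vectors already selected, and to all queries made so far, including the current one.

Let $x$ be a query. On the ball $B=B(x,\mu Y)$, each affine piece differs from its value at $x$ by at most $1/(2m)$. The pieces of $g$ belonging to unselected vectors are therefore below $-2$ on $B$, and affect none of the $\psi_j$ there. By Proposition 2.4, $\hat\psi_0(x)$ and $\nabla\hat\psi_0(x)$ are determined.

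Put $s_0=\langle e,x\rangle-\eta\hat\psi_0(x)$. If $s_0$ lies in no $I_j$, then $\sigma(x)=s_0$ and the answer depends only on $\hat\psi_0$. If $s_0\in I_j$, then $\sigma(x)\in I_j$ by (12), since $\Psi(\cdot,x)=\eta\hat\psi_0(x)$ at the endpoints of $I_j$. The answer then also requires $\hat\psi_j(x)$ and $\nabla\hat\psi_j(x)$, and we call $x$ a *visit* to $I_j$.

At visit number $i\le m$ to $I_j$, select $e_{j,i}$. On $B$, the piece $2-i/m-Y\langle e_{j,i},\cdot\rangle$ is positive and dominates the corresponding pieces with larger index $i$. So the answer depends neither on unselected vectors nor on $\beta_j$. At any later visit to $I_j$, answer with $\beta_j=0$.

*Conclusion.* After $\nu m$ queries, some $I_j$ has been visited at most $m$ times. Set $\beta_j=-2$ for this index and $\beta_l=0$ for the others, and select the remaining vectors. Dimension $2\nu m+1$ suffices for all the selections.

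The answers given are correct for the resulting $f$, and they coincide with those for the choice $\beta_1=\dots=\beta_\nu=0$. For the latter choice $\Psi\ge0$. Hence every query $x$ satisfies $\sigma(x)\le\langle e,x\rangle$, and so $F(x)\ge0$.

Now take

$$x_*=(s_j-\eta)e+\frac3Y\sum_{i=1}^me_{j,i}.$$

We have $\hat\psi_j(x_*)\le\psi_j(x_*)\le-1$. Thus $s_j+\Psi(s_j,x_*)\le\langle e,x_*\rangle$, that is, $\sigma(x_*)\ge s_j$. Since $9m/Y^2=\eta/4$ and $s_j\ge\frac12$,

$$F(x_*)\le-\tfrac12s_j^2+\tfrac12(s_j-\eta)^2+\tfrac18\eta\le-\tfrac14\eta=-2\varepsilon .$$

Therefore no query is an $\varepsilon$-solution. ∎

Together these lemmas give the second main result.

**Theorem 4.1** *Let $p\in(1,2]$. There are constants $c,C,\varepsilon_0>0$, depending only on $p$, for which the following statements hold.*

(r1) *If $\kappa\ge2$, $0<\varepsilon\le\varepsilon_0$ and $\dim\mathcal H\ge C\Phi_p(\kappa,\varepsilon)$, then*
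$$c\,\Phi_p(\kappa,\varepsilon)\le N(\kappa,\varepsilon)\le C\,\Phi_p(\kappa,\varepsilon).$$

(r2) *If $\mathcal H$ is infinite-dimensional and $\kappa\ge2$ is fixed, then $N(\kappa,\varepsilon)$ is of exact order $\varepsilon^{-\frac1p-\frac{2-p}{3p-2}}$ as $\varepsilon\to0$.*

(r3) *If $p=2$ and $\kappa>1$ is fixed, then $N(\kappa,\varepsilon)$ is of exact order $\varepsilon^{-1/2}$ as $\varepsilon\to0$, in every Hilbert space $\mathcal H\ne\{0\}$.*

*Proof* All upper bounds follow from Theorem 3.1. For the lower bound in (r1), we have

$$N(\kappa,\varepsilon)\ge cM(\varepsilon)J(\varepsilon). \tag{13}$$

This is Lemma 4.3 if $c_0M(\varepsilon)\ge1$. Otherwise $M(\varepsilon)<1/c_0$, and it follows from Lemma 4.1.

It remains to bound the integral. With $t_k=4^{-k}$ and $\varepsilon<1/16$,

$$\int_\varepsilon^1\frac{dt}{\delta(t)^2}\le C\sum_{k\ge1,\ t_k>4\varepsilon}\frac{t_k}{\delta(t_k)^2}.$$

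The indices with $t_k\ge16C_0\delta(t_k)$ form an initial segment. For them $t_k/w_k^2\ge1$, so Lemma 4.2 bounds their contribution by $CN(\kappa,\varepsilon)$. If other indices occur, then $\varepsilon<16C_0\delta(\varepsilon)$, and their contribution is at most

$$C\sum_{t_k>4\varepsilon}\frac1{\delta(t_k)}\le\frac C{\delta(\varepsilon)}\le CJ(\varepsilon)\le CN(\kappa,\varepsilon),$$

by (13). The constructions used need dimension at most $C\Phi_p$. This proves (r1).

Statement (r2) follows from (r1) and (4), and (r3) follows from Lemma 4.1. ∎

*Remark 4.1* We can now compare (1) with the minimization of $f$, as discussed in [14, Remark 1.1]. Let $p=2$. For fixed $\lambda L<1$, the function $F$ is strongly convex and $O(\log(1/\varepsilon))$ calls suffice. For fixed $\lambda L>1$, the comparison depends on the dimension.

(1) On the real line, bisection minimizes $f$ over a bounded interval in $O(\log(1/\varepsilon))$ calls. By (r3), the proximal step is exponentially more expensive.

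(2) In infinite dimension, minimizing $f$ to accuracy $\varepsilon$ requires at least $c\kappa/\varepsilon$ calls for small $\varepsilon$, even when the unit ball contains a minimizer. To see this, use the oracle of Lemma 4.2 with a single well of depth $2\varepsilon$, radius $w=C\sqrt{\varepsilon/\kappa}$ and $\lfloor w^{-2}\rfloor$ coordinates. The proximal step costs at most $C\kappa/\sqrt\varepsilon$, so here it is the easier problem.

*Remark 4.2* The lower bounds are proved for deterministic methods only, and we have not tried to make the constants small. The nonsmooth case $p=1$ is not treated. It would also be interesting to find the joint dependence on $\kappa$, $\varepsilon$ and the dimension when the latter is smaller than $\Phi_p(\kappa,\varepsilon)$.
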